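# Sharp iteration bounds for a nonmonotone quasi-Newton algorithm for symmetric positive definite nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang (2017) solves nonlinear equations by a conjugate gradient sub-algorithm followed by a quasi-Newton algorithm. The nonmonotone line search of the latter has a decrease parameter $\sigma$, a backtracking factor $r$ and a memory $M$. We determine the worst-case number of iterations that the quasi-Newton algorithm needs to halve the residual, in terms of the Kantorovich number $K$. The Jacobian is assumed symmetric and Lipschitz, with spectrum in $[m,L]\subset(0,\infty)$. The worst case is taken over all directions that solve the Newton equation to a fixed relative accuracy $\epsilon_*<2\sqrt{mL}/(L+m)$.

There are two explicit constants $\sigma_1<\sigma_2$. For $\sigma\ge\sigma_2$ the line search can fail. For $\sigma<\sigma_2$ the count is $\Theta(1)$ if $\sigma<\sigma_1$, $\Theta(\log K)$ if $\sigma_1<\sigma<(1+rM)\sigma_1$, and $\Theta(K)$ if $\sigma>(1+rM)\sigma_1$. For $M\ge1$ and $\sigma<m$, the order $K$ is also attained in the plane by the BFGS update started from the exact Jacobian, at a large condition number independent of $K$. The sub-algorithm, in contrast, converges linearly at a rate independent of $K$.

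**Keywords:** nonlinear equations; nonmonotone line search; quasi-Newton method; conjugate gradient; lower bound

## 1 Introduction

We study the system

$$e(x)=0,\quad x\in\Re^n, \tag{1.1}$$

where the Jacobian $\nabla e$ is symmetric, has its spectrum in $[m,L]$ with $0<m<L$, and is Lipschitz with constant $H$. Put $p(x)=\frac12\|e(x)\|^2$. Huang [1] uses the iteration $x_{k+1}=x_k+\alpha_kd_k$ with a quasi-Newton direction $d_k$ and the test

$$p(x_k+\alpha d_k)\le P_k+\sigma\alpha\, e(x_k)^Td_k,\qquad P_k=\max_{0\le j\le\min\{k,M\}}p(x_{k-j}). \tag{1.2}$$

The initial point is supplied by a conjugate gradient (CG) sub-algorithm. Both the memory $M$ and the CG start are meant to save work, but [1] gives no iteration bound for either. We ask what they can gain in the worst case. The difficulty of a problem is measured by the Kantorovich number $K=H\|e(x_0)\|/m^2$.

The closest earlier results are the following.

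(i) The reference value $P_k$ is due to Grippo, Lampariello and Lucidi [2]. Li and Fukushima [3], Zhu [4], and Yuan and Lu [5] proved global convergence for related line searches on $p$.

(ii) Newton's method damped by means of the residual norm takes $O(K)$ damped steps; see Boyd and Vandenberghe [6, Section 10.3]. Polyak and Tremba [7] obtained the bound $\max\{0,\lceil2K\rceil-2\}$ with an explicit step length.

(iii) System (1.1) has a convex potential. If the line search is applied to this potential, BFGS has a linear rate that does not involve $H$ (Byrd and Nocedal [8]). Heid [9] uses the potential to damp Newton's method.

(iv) Cartis, Sampaio and Toint [10] and Grapiglia and Sachs [11] proved upper bounds for nonmonotone searches. These are of the same order as the bounds for monotone searches.

(v) Slow or divergent runs are commonly built by prescribing the iterates and then interpolating. See Cartis, Gould and Toint [12] and Mascarenhas [13] for nonconvex problems, and Liu, Li and Wen [14] for the local Q-order of BFGS. We follow this general approach.

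To our knowledge, the published work gives neither matching lower bounds for (1.2) nor the exact effect of its memory. Under Assumptions A–C of Section 3, and with the constants $\sigma_1<\sigma_2$ of (3.2), we prove the following.

- The line search is well defined on the whole class exactly when $\sigma<\sigma_2$.
- For such $\sigma$, halving the residual takes $\Theta(1)$, $\Theta(\log K)$ or $\Theta(K)$ iterations in the worst case. The transitions are at $\sigma=\sigma_1$ and $\sigma=(1+rM)\sigma_1$; the orders at these two values are left open. Between them, memory reduces the count from $\Theta(K)$ to $\Theta(\log K)$.
- If $L/m\ge3+2\sqrt2$, no fixed choice of $\sigma$, $r$ and $M$ improves on order $K$, even with exact Newton directions.
- If $M\ge1$ and $\sigma<m$, the BFGS update with $B_0=\nabla e(x_0)$ can need order $K$ iterations in $\Re^2$. Here $L/m$ is a large constant depending on $\sigma/m$, $r$ and $M$.
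- The CG sub-algorithm always halves the residual in a number of iterations independent of $K$.

Section 2 recalls the algorithms. Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 concludes. The norm is Euclidean, and we write $e_k=e(x_k)$, $p_k=p(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=e_{k+1}-e_k$.

## 2 Algorithm

Both algorithms are taken from [1]. The first combines the Polak–Ribière–Polyak direction with the line search of [3].

**Initial point algorithm (sub-algorithm)**

*Step 0:* Choose $x_0$, $r\in(0,1)$, $\delta_1,\delta_2>0$, a tolerance $\epsilon$, and numbers $\epsilon_k>0$ with $E=\sum_k\epsilon_k<\infty$. Set $d_0=-e_0$ and $k=0$.

*Step 1:* If $\|e_k\|\le\epsilon$, return $x_k$.

*Step 2:* Let $\alpha_k$ be the first $\alpha$ among $1,r,r^2,\dots$ such that

$$p(x_k+\alpha d_k)-p_k\le-\delta_1\|\alpha d_k\|^2-\delta_2\|\alpha e_k\|^2+\epsilon_k\|e_k\|^2. \tag{2.1}$$

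*Step 3:* Set $x_{k+1}=x_k+\alpha_kd_k$ and $d_{k+1}=-e_{k+1}+(e_{k+1}^Ty_k/\|e_k\|^2)d_k$. Increase $k$ and return to Step 1.

**Algorithm 1 (main algorithm)**

*Step 0:* Choose $x_0$, a symmetric positive definite $B_0$, $r\in(0,1)$, $\sigma>0$ and an integer $M\ge0$. Set $k=0$.

*Step 1:* If $e_k=0$, stop. Otherwise set $d_k=-B_k^{-1}e_k$.

*Step 2:* Let $\alpha_k$ be the first $\alpha$ among $1,r,r^2,\dots$ that satisfies (1.2), and set $x_{k+1}=x_k+\alpha_kd_k$.

*Step 3:* Choose a symmetric positive definite $B_{k+1}$. Increase $k$ and return to Step 1.

**Remark** The convergence theory of [1] does not fix the update in Step 3. Its experiments use the BFGS formula

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{2.2}$$

We include the monotone case $M=0$ for comparison. Multiplying $e$, $B_k$ and $\sigma$ by a common positive factor does not change the iterates, so the restriction $\sigma<1$ in [1] is only a normalization.

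## 3 Convergence analysis

Assumptions A and B are those of [1], except that the first is imposed on all of $\Re^n$ and the smallness of $\epsilon_*$ is made explicit.

**Assumption A** The map $e$ is continuously differentiable, and $\nabla e(x)$ is symmetric with spectrum in $[m,L]$ for every $x$.

**Assumption B** For a fixed $\epsilon_*$ with $0\le\epsilon_*<2\sqrt{mL}/(L+m)$,

$$\|(\nabla e(x_k)-B_k)d_k\|=\|\nabla e(x_k)d_k+e_k\|\le\epsilon_*\|e_k\|.$$

**Assumption C** The Jacobian is Lipschitz with constant $H$.

For $K\ge2$, let $N(K)$ be the supremum of the first index $k$ at which Algorithm 1 has $\|e_k\|\le\frac12\|e_0\|$. The supremum is over all $n$, $e$, $x_0$ and $\{B_k\}$ that satisfy these assumptions and $H\|e_0\|/m^2\le K$. The letters $c$ and $C$ denote positive constants that depend only on $m$, $L$, $\epsilon_*$ and the parameters of the algorithms.

Define

$$\bar m=\frac{L+m}2,\quad \rho=\frac{L-m}2,\quad \gamma=\arcsin\frac{\rho}{\bar m},\quad\gamma_*=\arcsin\epsilon_*,\quad\phi_*=\gamma+\gamma_*. \tag{3.1}$$

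The bound on $\epsilon_*$ says that $\phi_*<\pi/2$. The two thresholds are

$$\sigma_1=\bar m-\frac{\rho}{\cos\phi_*},\qquad \sigma_2=\frac{mL}{\bar m+\rho/\cos\gamma_*}. \tag{3.2}$$

Since $mL=\bar m^2-\rho^2$, we have $\sigma_1<\bar m-\rho/\cos\gamma_*\le\sigma_2\le m$. For $0\le\mu<\rho$, let $\mathcal S_\mu$ be the set of symmetric matrices with spectrum in $[m+\mu,L-\mu]$.

The first lemma is a form of the Kantorovich angle bound.

**Lemma 3.1** *Let $u,v\ne0$.*

(a) *The set $\{Av:A\in\mathcal S_\mu\}$ is the closed ball with center $\bar mv$ and radius $(\rho-\mu)\|v\|$. In particular, $\angle(v,Av)\le\gamma$. If $\phi=\angle(u,v)<\pi/2$, then $u^TAv/u^Tv$ ranges over the closed interval with endpoints $\bar m\pm(\rho-\mu)/\cos\phi$.*

(b) *Let $J,A\in\mathcal S_0$ and $\|Jv-u\|\le\epsilon_*\|u\|$. Then $\angle(u,v)\le\phi_*$, $(1-\epsilon_*)\|u\|/L\le\|v\|\le2\|u\|/m$, and*

$$u^TAv\ge\sigma_1u^Tv,\qquad u^TJv\ge\sigma_2u^Tv,\qquad u^TJv\ge(1-\epsilon_*)\|u\|^2 .$$

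*Proof* (a) A symmetric $A$ lies in $\mathcal S_\mu$ exactly when $\|A-\bar mI\|\le\rho-\mu$. Any vector $h$ is the image of $v$ under a symmetric matrix of norm $\|h\|/\|v\|$, namely a multiple of a reflection or of $I$. This gives the ball, and the other claims follow.

(b) The vector $w=Jv$ satisfies $\angle(u,w)\le\gamma_*$ and $\angle(w,v)\le\gamma$. Hence $\angle(u,v)\le\phi_*$, and (a) gives the first displayed inequality. Applying (a) to $J^{-1}$ and the interval $[1/L,1/m]$ gives $u^TJ^{-1}w\le u^Tw/\sigma_2$, which is the second. The remaining bounds follow from $\|w-u\|\le\epsilon_*\|u\|$. □

We shall use repeatedly that, for $y=e(x')-e(x)$,

$$p(x')-p(x)=e(x)^Ty+\tfrac12\|y\|^2,\qquad y=A(x'-x)\ \text{ for some }A\in\mathcal S_0. \tag{3.3}$$

**Lemma 3.2** *Let Assumptions* A–C *hold, with $\sigma<\sigma_2$ and $H\|e_0\|/m^2\le K$, $K\ge2$. Then Algorithm* 1 *is well defined, $P_k$ is nonincreasing, and $\alpha_k\ge c/K$.*

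*Proof* Each accepted step gives $p_{k+1}\le P_k$, hence $P_{k+1}\le P_k$ and $\|e_{k+1}\|\le\|e_0\|$. By (3.3), Assumption C and Lemma 3.1(b) with $u=-e_k$,

$$\begin{aligned}p(x_k+\alpha d_k)-p_k-\sigma\alpha e_k^Td_k&\le\alpha e_k^T(\nabla e(x_k)-\sigma I)d_k+\tfrac12\alpha^2(H\|e_k\|+L^2)\|d_k\|^2\\&\le\Big[-\alpha\Big(1-\frac\sigma{\sigma_2}\Big)(1-\epsilon_*)+2\alpha^2\Big(K+\frac{L^2}{m^2}\Big)\Big]\|e_k\|^2.\end{aligned}$$

So (1.2) holds for all $\alpha\le c/K$. Backtracking loses at most a factor $r$. □

**Theorem 3.1** *Let Assumptions* A–C *hold and let $\sigma<\sigma_2$. Then:*

(i) *$N(K)\le CK$;*

(ii) *$N(K)\le C\log K$ if $\sigma<(1+rM)\sigma_1$;*

(iii) *$N(K)\le C$ if $\sigma<\sigma_1$.*

*Proof* Scale $x$ and $e$ by the same factor so that $\|e_0\|=1$. This preserves $m$, $L$, $K$ and the step lengths $\alpha_k$. We consider only the steps taken before the residual is halved, so $\frac12<\|e_k\|\le1$. Put $w_k=-e_k^Ts_k$. By Lemmas 3.1(b) and 3.2, there is a constant $c_0>0$ such that

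$$w_k\ge c_0\alpha_k\ge c/K. \tag{3.4}$$

Given $\delta>0$, call step $k$ *long* if $w_k\ge\delta$ and *short* otherwise. Suppose that every short step decreases $p$. After a long step $k$, induction shows that all later values of $p$ are at most $P_k-\sigma\delta$. Hence $P_j\le P_k-\sigma\delta$ for $j\ge k+M+1$. Since $0\le P_j\le\frac12$, the number of long steps is at most

$$(M+1)\Big(1+\frac1{2\sigma\delta}\Big). \tag{3.5}$$

For $\delta=c/K$ all steps are long, which proves (i).

For a trial step $s=\alpha d_k$ with $w=-e_k^Ts$, we have $\|s\|\le2w/\cos\phi_*$. Thus (3.3) and Lemma 3.1(b) give

$$p(x_k+s)\le p_k-\sigma_1w+C_1w^2,\qquad C_1=2L^2/\cos^2\phi_*. \tag{3.6}$$

If $\alpha_k<1$, the trial step $s_k/r$ was rejected, and therefore

$$0\le P_k-p_k<\Big(\sigma-\sigma_1+\frac{C_1w_k}r\Big)\frac{w_k}r. \tag{3.7}$$

If $\sigma<\sigma_1$, it follows that $w_k\ge\min\{c_0,\,r(\sigma_1-\sigma)/C_1\}$ for every $k$. Now (3.5) proves (iii).

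It remains to treat $\sigma_1\le\sigma<(1+rM)\sigma_1$. Here $\sigma_1>0$ and $M\ge1$. Choose $\delta\in(0,c_0)$ so small that

$$Q=\frac{rM(\sigma_1-C_1\delta)}{\sigma-\sigma_1+C_1\delta/r}>1 .$$

A short step has $\alpha_k<1$, and by (3.6) it decreases $p$ by at least $(\sigma_1-C_1\delta)w_k$. So (3.5) bounds the number of long steps by a constant. If the steps $k-M,\dots,k$ are all short, then

$$P_k-p_k\ge p_{k-M}-p_k\ge(\sigma_1-C_1\delta)\sum_{j=1}^Mw_{k-j}.$$

With (3.7), this yields $w_k>Q\min_{1\le j\le M}w_{k-j}$. Split a string of consecutive short steps into blocks of length $M$. The minimum of $w_k$ over a block grows by at least the factor $Q$ from one block to the next. Since $c/K\le w_k<\delta$, the string has at most $C\log K$ steps. This proves (ii). □

We turn to the sub-algorithm. The proof quantifies the known fact that the Polak–Ribière–Polyak direction restarts itself after a small step [15]. See [16] for a related analysis in minimization.

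**Theorem 3.2** *Under Assumption* A *alone, the iterates of the sub-algorithm satisfy $\|e_k\|\le\exp(E-ck)\|e_0\|$, where $c>0$ depends only on $m,L,r,\delta_1,\delta_2$.*

*Proof* The search (2.1) terminates because $\epsilon_k>0$. Put $t_k=\|s_k\|/\|e_k\|$. By (2.1), $p_{k+1}\le(1-2\delta_1t_k^2+2\epsilon_k)p_k$, so

$$\|e_k\|\le\|e_0\|\exp\Big(E-\delta_1\sum_{j<k}t_j^2\Big). \tag{3.8}$$

Let $\Delta_k=\|d_k+e_k\|/\|e_k\|$ and $\Delta=m/(2L)$. Then $\Delta_0=0$, and Step 3 gives $\Delta_{k+1}\le Lt_k(1+\Delta_k)$.

If $\Delta_k\le\Delta$, then $\frac12\|e_k\|\le\|d_k\|\le2\|e_k\|$, and (3.3) gives

$$p(x_k+\alpha d_k)-p_k\le\big(-\tfrac12m\alpha+2L^2\alpha^2\big)\|e_k\|^2 .$$

In this case $t_k\ge\tau:=\frac12\min\{1,\,rm/(4L^2+8\delta_1+2\delta_2)\}$.

Put $Z_k=\max\{\Delta_k,\Delta\}$ and $C_2=L(1+1/\Delta)$. If $\Delta_{j+1}>\Delta$, then $Z_{j+1}/Z_j\le C_2t_j$. Otherwise $Z_{j+1}\le Z_j$ and $t_{j+1}\ge\tau$. Using $\ln z\le z-1$, we obtain in both cases

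$$\ln(Z_{j+1}/Z_j)\le C_2t_j+t_{j+1}/\tau-1 .$$

Sum over $0\le j\le k-2$, and use $Z_{k-1}\ge Z_0$ and $t_0\ge\tau$. This gives $k\le(C_2+1/\tau)\sum_{j<k}t_j$. By the Cauchy–Schwarz inequality, $\sum_{j<k}t_j^2\ge k/(C_2+1/\tau)^2$. Now apply (3.8). □

## 4 Worst-case examples

In the examples, $H$ is fixed and $\|e_0\|$ is of order $R$, where $R$ is a large power of $1/r$. Thus $K$ is of order $R$. We first show that the Jacobians at the iterates can be prescribed with little change to the map.

**Lemma 4.1** *Let $n\le3$ and $\mu,\varepsilon>0$. Let $\bar e$ be a $C^\infty$ map whose Jacobian lies in $\mathcal S_\mu$ and is $H_0$-Lipschitz. Take finitely many points $x_k$ at mutual distances at least $\varepsilon$, and matrices $J_k\in\mathcal S_\mu$. Then some $C^\infty$ map $e$ satisfies Assumptions* A *and* C *and*

$$e(x_k)=\bar e(x_k),\qquad\nabla e(x_k)=J_k,\qquad\sup_x\|e(x)-\bar e(x)\|\le\varepsilon .$$

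*The constant $H$ depends only on $m,L,\mu,\varepsilon,H_0$.*

*Proof* Fix a smooth $\chi_0:\Re\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $0<\lambda\le1$ and $0<b<\varepsilon/2$, put $\zeta(z)=\chi_0(\lambda\ln(\|z\|/b))$ and $\zeta(0)=1$. This function is smooth, vanishes for $\|z\|\ge b$, and satisfies $\|z\|\|\nabla\zeta\|+\|z\|^2\|\nabla^2\zeta\|=O(\lambda)$. Add to $\bar e$ the gradients of the disjointly supported functions

$$\tfrac12\zeta(x-x_k)\,(x-x_k)^T\big(J_k-\nabla\bar e(x_k)\big)(x-x_k).$$

The map changes by $O(Lb)$ and has the required values and Jacobians. On the $k$th ball its Jacobian is within $H_0b+O(L\lambda)$ of $(1-\zeta)\nabla\bar e(x_k)+\zeta J_k\in\mathcal S_\mu$. It suffices to take $b$ and $\lambda$ small. The third derivatives of the added functions are bounded in terms of $b$, $\lambda$ and $L$. □

### 4.1 Sharpness of Theorem 3.1

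**Function 1** Let $n\le3$, let $u,\nu\in\Re^n$ satisfy $T=u^T\nu>0$, and let $A$ be symmetric with spectrum in $(m,L)$. For $h>0$ put

$$\bar e(x)=-Ru+Ax-\psi(\nu^Tx)\nu,\qquad\psi(z)=\tau\Big(\sqrt{1+(z-h/2)^2}-\sqrt{1+h^2/4}\Big).$$

The function $\psi$ is strictly convex and vanishes at $0$ and $h$. We fix $\tau>0$ so small that $\nabla\bar e$ takes its values in some $\mathcal S_\mu$ with $\mu>0$. The initial point is $x_0=0$.

Call $v$ *admissible* if

$$\|\bar mv-u\|<\rho\|v\|+\epsilon_*\|u\|. \tag{4.1}$$

By Lemma 3.1(a), this means that $\|Jv-u\|\le\epsilon_*\|u\|$ for some symmetric $J$ with spectrum in $(m,L)$.

If $\angle(u,v)<\phi_*$, then a positive multiple of $v$ is admissible. Indeed, take a ray at an angle at most $\gamma_*$ from $u$ and less than $\gamma$ from $v$. Scale $v$ so that $\bar mv$ and $u$ have the same projection on this ray. The triangle inequality then gives (4.1).

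For large $R$, differences of $p/R$ are approximated by differences of the convex function $\pi(x)=-u^TAx+T\psi(\nu^Tx)$. For a sequence $x_0=0$, $x_{k+1}=x_k+s_k$, define

$$G_k(\lambda)=\pi(x_k+\lambda s_k)-\max_{0\le j\le\min\{k,M\}}\pi(x_{k-j})+\sigma\lambda u^Ts_k .$$

We call an infinite sequence a *model run* if, for some $c_1>0$ and all $k$:

- (R1) $s_k=r^{i_k}v_k$, where $i_k\in\mathbb Z$ and the $v_k$ lie in a compact set of admissible vectors;
- (R2) $\|s_k\|\ge c_1$ and $\|s_{k+1}\|\ge c_1\|s_k\|$;
- (R3) $G_k(1)\le-c_1\|s_k\|$ and $G_k(1/r)\ge c_1\|s_k\|$.

These conditions do not involve $R$.

**Lemma 4.2** *For each model run there are $\varepsilon,H>0$ with the following property. If $R$ is a large power of $1/r$ and $\|x_k\|\le\varepsilon R$ for all $k\le k_*$, then $N(HR\|u\|/m^2)>k_*$.*

*Proof* For $k\le k_*$ we have $\|\bar e(x_k)/R+u\|\le L\varepsilon$. For small $\varepsilon$, (4.1) therefore holds with a uniform margin for $v=v_k$ and with $-\bar e(x_k)/R$ in place of $u$. Put $d_k=Rv_k$. By Lemma 3.1(a), there are $J_k\in\mathcal S_\mu$, with $\mu>0$ independent of $k$ and $R$, such that

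$$\|J_kd_k+\bar e(x_k)\|\le\epsilon_*\|\bar e(x_k)\|.$$

Since $u^Ts_k\ge c_1\|u\|\cos\phi_*$, the points $x_k$ are uniformly separated. Let $e$ be the map of Lemma 4.1; its constant $H$ is independent of $R$. As $e_k^Td_k<0$, the matrix

$$B_k=I-\frac{d_kd_k^T}{\|d_k\|^2}-\frac{e_ke_k^T}{e_k^Td_k} \tag{4.2}$$

is positive definite. It satisfies $B_kd_k=-e_k$ and Assumption B. If $\epsilon_*=0$, we may take $B_k=J_k$ instead.

Let $k<k_*$. Then $s_k=\alpha d_k$, where $\alpha$ is a power of $r$, and $\alpha\le1$ for small $\varepsilon$. The trial step $\lambda s_k$ passes (1.2) exactly when

$$\tilde G_k(\lambda):=\big[p(x_k+\lambda s_k)-P_k-\sigma\lambda e_k^Ts_k\big]/R\le0 .$$

By (3.3), for every $x'$,

$$\frac{p(x')-p_k}R=\pi(x')-\pi(x_k)+O\big(\varepsilon+\varepsilon\|x'-x_k\|\big)+\frac{\|e(x')-e_k\|^2}{2R}.$$

The last term is nonnegative, and it is $O(\varepsilon\|x'-x_k\|)$ when $\|x'\|\le\varepsilon R$. By (R2), $\|x_{k-j}-x_k\|=O(\|s_k\|)$ for $j\le\min\{k,M\}$. Hence, with constants independent of $k$, $R$ and $\varepsilon$,

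$$\tilde G_k(1)\le G_k(1)+O(\varepsilon\|s_k\|),\qquad\tilde G_k(\lambda)\ge G_k(\lambda)-O(\varepsilon\lambda\|s_k\|)\quad(\lambda\ge1).$$

The function $G_k$ is convex and $G_k(0)\le0$. So (R3) gives $G_k(\lambda)\ge c_1r\lambda\|s_k\|$ for $\lambda\ge1/r$. For small $\varepsilon$, the search therefore rejects all longer trial steps and accepts $s_k$.

Finally, $\|e_k\|\ge(\|u\|-L\varepsilon)R>\frac12\|e_0\|$ for $k\le k_*$. From index $k_*$ on, take $B_k=\nabla e(x_k)$. □

**Theorem 4.1** *In the class defined by Assumptions* A–C *the following hold.*

(i) *If $(1+rM)\sigma_1<\sigma<\sigma_2$, then $N(K)\ge cK$.*

(ii) *If $\sigma_1<\sigma<\sigma_2$, then $N(K)\ge c\log K$.*

(iii) *If $\sigma\ge\sigma_2$, the first line search can fail to terminate on a linear system in $\Re^2$.*

*The maps in* (i) *and* (ii) *are $C^\infty$, with $n=2$ if $M\ge1$ and $n=3$ if $M=0$. If $\epsilon_*=0$, one can take $B_k=\nabla e(x_k)$.*

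*Proof* For (i) and (ii), let $\theta\in(\sigma_1,\sigma]$, to be specified below. Choose $\phi\in(0,\phi_*)$ with $\bar m-\rho/\cos\phi<\theta$, and put $T=\tan\phi$ and $u=(1,T)^T$. By Lemma 3.1(a), there is a symmetric $A$ with spectrum in $(m,L)$ such that $u^TA(1,0)^T=\theta$. Choose $\ell>0$ such that $(\ell,0)^T$ is admissible.

*The case $M=0$.* Take $\theta=\sigma$. Pass to $\Re^3$ with $u=(1,T,0)^T$, $\nu=(0,1,1)^T$ and the matrix $\operatorname{diag}(A,\bar m)$. For small $h>0$ the steps $s_k=(\ell,0,(-1)^kh)^T$ are admissible, and $\nu^Tx_k$ alternates between $0$ and $h$. Hence

$$G_k(\lambda)=T\psi\big(\nu^Tx_k+(-1)^k\lambda h\big).$$

This is zero at $\lambda=1$ and positive at $\lambda=1/r$. Adding a small multiple $\tau'I$, $\tau'>0$, to the matrix lowers $G_k(\lambda)$ by $\tau'\lambda\ell$. We obtain a model run with bounded steps.

*The case $M\ge1$.* Choose $\theta$ with $\max\{\sigma_1,\sigma/(1+M)\}<\theta<\sigma$. Under the hypothesis of (i), require also $\theta<\sigma/(1+rM)$. Then $q=M\theta/(\sigma-\theta)$ exceeds $1$, and in (i) it is less than $1/r$. Take $\nu=(0,1)^T$.

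The function $t\mapsto u^T(A-\sigma I)(1,t)^T$ is negative at $0$, and it is positive at $T$ because $\sigma<m$. So there is an admissible $s_0$ with $u^TAs_0=\sigma u^Ts_0$ and $z_1=\nu^Ts_0>0$. Choose $h\in(z_1,z_1/r)$. Then $G_0(\lambda)=T\psi(\lambda z_1)$ is negative at $1$ and positive at $1/r$. In particular, $\ell_0:=(\pi(x_0)-\pi(x_1))/\theta$ is positive.

The later steps will be $s_k=(\ell_k,0)^T$ with $\ell_k>0$. Each lowers $\pi$ by $\theta\ell_k$, so for $k\ge1$

$$G_k(\lambda)=(\sigma-\theta)(\lambda\ell_k-X_k),\qquad X_k=\frac qM\sum_{j=1}^{\min\{k,M\}}\ell_{k-j}.$$

Fix $\omega>1$ so close to $1$ that $\omega<q$, $\omega^2<1/r$, and $(t,0)^T$ is admissible for $\ell\le t\le\omega^2\ell$. In (i), require also $\omega q<1/r$. Let $\Gamma=\bigcup_{i\in\mathbb Z}[r^i\ell,\omega^2r^i\ell]$. The gaps of $\Gamma$ are open intervals whose endpoints have ratio $1/(r\omega^2)$. Hence we can choose

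$$\ell_k\in\Gamma\cap[\omega rX_k,\ X_k/\omega].$$

This gives (R1), (R3), the second part of (R2), and $\ell_k\le C^k$.

Let $k>M$. If the previous $M$ lengths are at least $r^i\ell$, then $\ell_k\ge\omega qr^{i+1}\ell>\omega^2r^{i+1}\ell$. Since $\ell_k\in\Gamma$, it follows that $\ell_k\ge r^i\ell$. The lengths are thus bounded away from zero, and we have a model run.

In (i), if the previous $M$ lengths are at most $\omega^2r^i\ell$, then $\ell_k\le\omega qr^i\ell<r^{i-1}\ell$, and so $\ell_k\le\omega^2r^i\ell$. In this case the steps are also bounded above.

A model run with bounded steps stays in the ball of radius $\varepsilon R$ for $cR$ steps. One with $\ell_k\le C^k$ stays there for $c\log R$ steps. Since $N$ is nondecreasing and $R$ runs through a geometric sequence, Lemma 4.2 proves (i) and (ii).

For (iii), take $u,w\in\Re^2$ with $\angle(u,w)=\gamma_*$ and $\|w-u\|=\epsilon_*\|u\|$. Lemma 3.1(a), applied to $[1/L,1/m]$, gives $J\in\mathcal S_0$ with $u^TJ^{-1}w=u^Tw/\sigma_2$. Let $e(x)=Jx-u$, $x_0=0$ and $d_0=J^{-1}w$. Take $B_0$ from (4.2), or $B_0=J$ if $\epsilon_*=0$. Assumption B holds, and for every $\alpha>0$

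$$p(\alpha d_0)-p_0-\sigma\alpha e_0^Td_0=\alpha(\sigma-\sigma_2)u^Td_0+\tfrac12\alpha^2\|w\|^2>0 .\qquad\square$$

**Remark** (i) The finite termination asserted in [1, Lemma 3.2] requires a restriction on $\sigma$. Under our assumptions the exact restriction is $\sigma<\sigma_2$.

(ii) We have $\sigma_1>0$ exactly when $2\gamma+\gamma_*<\pi/2$. For $\epsilon_*=0$ this reads $L/m<3+2\sqrt2$, the classical bound for positivity of the symmetrized product of two positive definite matrices [17]. At or above this condition number, every choice of parameters falls under part (i) or (iii) of Theorem 4.1.

Table 1 evaluates Theorems 3.1 and 4.1 for $r=0.1$ and $\sigma=0.9$. These are the values used in [1], where $M=12$.

**Table 1** Order of $N(K)$ for $m=1$ and $\epsilon_*=0$

| $L$ | $\sigma_1$ | $M=0$ | $M=4$ | $M=5$ | $M=12$ |
|---|---|---|---|---|---|
| 2 | 0.969… | $1$ | $1$ | $1$ | $1$ |
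| 4 | 0.625 | $K$ | $K$ | $\log K$ | $\log K$ |
| 5 | 0.316… | $K$ | $K$ | $K$ | $K$ |

### 4.2 The BFGS update

In Theorem 4.1 the Jacobians at the iterates differ from the mean Jacobian along the run. One might expect a secant update to detect this. However, (2.2) is unchanged when $s_k$ and $y_k$ are scaled together, so it weights short and long steps equally. The next example exploits this by alternating two step lengths.

**Theorem 4.2** *Let $M\ge1$, $r\in(0,1)$ and $0<\sigma<m$. There are $L,H,c>0$, depending only on these data, with the following property. For every sufficiently large power $R$ of $1/r$ there is a $C^\infty$ map $e:\Re^2\to\Re^2$ that satisfies Assumptions* A *and* C *and $mR\le\|e(0)\|\le2mR$, and for which Algorithm* 1 *with $x_0=0$, $B_0=\nabla e(x_0)$ and the update* (2.2) *has*

$$\|e_k\|>\tfrac12\|e_0\|\quad\text{and}\quad(\nabla e(x_k)-B_k)d_k=0\qquad\text{for all }k\le cR .$$

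*Proof* By the remark in Section 2 we may take $m=1$. Write $x=(t,z)^T$, $x_k=(t_k,z_k)^T$ and $u=(1,1)^T$.

*Step 1: constants.* Choose $a\in(3,4)$ outside the countable field $\mathbb Q(r)$. Put

$$(a_k,\ell_k)=(2,1/a)\ \text{ for even }k,\qquad(a_k,\ell_k)=(a,1/2)\ \text{ for odd }k .$$

Thus $\ell_k=1/a_{k-1}$, and $\omega=\ell_0/\ell_1$ lies in $(\frac12,\frac23)$. Fix $\theta$ with $\sigma/(1+\omega)<\theta<\sigma$, and set

$$\bar a=\frac{a_0\ell_0+a_1\ell_1}{\ell_0+\ell_1},\qquad\bar b=\theta-\bar a\in(-4,-1),\qquad\Lambda=21M+8 .$$

Fix a smooth cutoff $\chi$ supported in $(-1,1)$ and equal to $1$ near $0$. The example will be a modification of the following map.

**Function 2** Let $\bar e=\nabla\bar f$, where

$$\begin{aligned}\bar f(t,z)&=-R(t+z)+F(t)+\bar b\,tz+\tfrac12Dz^2+\Psi(t,z),\\ \Psi(t,z)&=\sum_k\xi_k(z-z_k)\,\chi\Big(\frac{t-t_k}\delta\Big)\chi\Big(\frac{z-z_k}{\delta'}\Big).\end{aligned}$$

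The data will satisfy $F''\ge2$, $t_{k+1}-t_k\ge\frac15$, $\Lambda\le\xi_k\le\Lambda+22$ and $0<\delta'\le\delta<\frac1{10}$. The terms of $\Psi$ then have disjoint supports, and $|u^T\nabla\Psi|\le C_3$, where $C_3$ depends only on $M$ and $\chi$. Put $\lambda_0=8C_3/(\sigma-\theta)$.

Let $\Sigma$ be the discrete set of numbers $n_0\ell_0+n_1\ell_1$, where $n_0,n_1$ are nonnegative integers with $|n_0-n_1|\le1$. No number $r^{-i}\ell_k$ with $i\ge1$ lies in $\Sigma$. Indeed, $\ell_0$ and $\ell_1$ are linearly independent over $\mathbb Q(r)$, so equality would force $\{n_0,n_1\}=\{0,r^{-i}\}$. Choose $\delta$ so that the finitely many numbers $r^{-i}\ell_k$ with $1<r^{-i}\le\lambda_0$ are at distance more than $2\delta$ from $\Sigma$.

We have $\Psi_{tt}=O(\delta'/\delta^2)$, $\Psi_{tz}=O(1/\delta)$ and $\Psi_{zz}=O(1/\delta')$. Choose $\delta'$ so that $|\Psi_{tt}|\le\frac14$. Then choose $D$ so large that $\nabla^2\bar f\succeq\frac32I$ for all data as above.

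The last constant is a small $\varepsilon>0$. From now on, $O(\cdot)$ is uniform in $\varepsilon$, $R$ and $k$. Let $R\ge2/\varepsilon$ and $k_*=\lfloor\varepsilon R\rfloor$.

*Step 2: the sequence.* Start with

$$x_0=0,\qquad e_0=-Ru+(0,\Lambda)^T,\qquad B_0=\operatorname{diag}(a,1/\varepsilon).$$

For even $k$, let $b_k=3$ if the entry $B_k^{12}$ is nonnegative, and $b_k=60$ otherwise. For the same $k$, set

$$\xi_k=\Lambda,\qquad\xi_{k+1}=\Lambda+(b_k-\bar b)\ell_0,\qquad b_{k+1}=\theta(1+\omega)-a-\omega(2+b_k).$$

The last formula is equivalent to $b_k\ell_0+b_{k+1}\ell_1=\bar b(\ell_0+\ell_1)$. For every $k$, define

$$s_k=-\frac1RB_k^{-1}e_k,\qquad y_k=\begin{pmatrix}a_k&\bar b\\ \bar b&D\end{pmatrix}s_k+\begin{pmatrix}0\\ \xi_{k+1}-\xi_k\end{pmatrix}. \tag{4.3}$$

Put $x_{k+1}=x_k+s_k$ and $e_{k+1}=e_k+y_k$, and obtain $B_{k+1}$ from (2.2). We claim that for $k\le k_*$

$$B_k^{11}=a_{k-1}+O(\varepsilon),\qquad|B_k^{12}|\le100,\qquad B_k^{22}\ge1/\varepsilon, \tag{4.4}$$

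$$e_k/R=-u+O(\varepsilon),\qquad s_k=(\ell_k,0)^T+O(\varepsilon),\qquad y_k=\ell_k(a_k,b_k)^T+O(\varepsilon). \tag{4.5}$$

We use induction. The earlier $y_j$ are bounded by an absolute constant, which gives the estimate for $e_k$. The bound $1\le B_k^{11}\le5$ and the last two bounds in (4.4) give $s_k=(1/B_k^{11},0)^T+O(\varepsilon)$. It follows that $y_k=O(1)$, that $y_k^Ts_k$ is positive and bounded away from zero, and that $B_{k+1}-B_k=O(1)$.

The first row of the secant equation $B_{k+1}s_k=y_k$ now gives $B^{11}_{k+1}=a_k+O(\varepsilon)$. Only the crude bound on $B_k^{11}$ was used here, so this error does not accumulate. The estimates for $s_k$ and $y_k$ in (4.5) follow from (4.3) and (4.4). Substituting them and $B_ks_k=-e_k/R$ in (2.2), we get

$$B_{k+1}-B_k=-a_{k-1}\begin{pmatrix}1&1\\1&1\end{pmatrix}+\begin{pmatrix}a_k&b_k\\b_k&b_k^2/a_k\end{pmatrix}+O(\varepsilon).$$

Let $k$ be even. Up to $O(\varepsilon)$, the steps $k$ and $k+1$ together change $B^{12}$ by

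$$b_k+b_{k+1}-2-a=(1-\omega)b_k+\big[\theta(1+\omega)-2a-2-2\omega\big].$$

The bracket lies in $(-12,-7)$. So the change lies in $(-11,-5)$ when $b_k=3$, and in $(8,23)$ when $b_k=60$. By the choice of $b_k$, we have $|B^{12}|\le24$ at even indices, and hence $|B^{12}|\le100$ at odd ones.

Also, $b_k\ge3$ and $b_{k+1}<-a$. Up to $O(\varepsilon)$, step $k$ raises $B^{22}$ by $b_k^2/2-a>\frac12$, and step $k+1$ raises it by $b_{k+1}^2/a-2>1$. This completes the induction.

*Step 3: the map.* Let the sum defining $\Psi$ run over $0\le k\le k_*$. Continue the numbers $t_k$ beyond $k_*$ by $t_{k+1}=t_k+\ell_k$. Fix a smooth $\varphi\ge0$ supported in $(0,1)$ with integral $1$. Define $F$ by $F(0)=F'(0)=0$, $F''=2$ for $t\le0$, and

$$F''(t)=2+(a_k-2)\,\varphi\Big(\frac{t-t_k}{t_{k+1}-t_k}\Big)\quad\text{on }[t_k,t_{k+1}].$$

Then $F'(t_{k+1})-F'(t_k)=a_k(t_{k+1}-t_k)$, and (4.3) gives $\bar e(x_k)=e_k$. The first and second derivatives of $\bar e$ are bounded independently of $\varepsilon$ and $R$. Over a pair of consecutive intervals, $F'$ has mean slope $\bar a+O(\varepsilon)$ and increases by at most $4$. Hence

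$$F'(t')-F'(t)\le(\bar a+O(\varepsilon))(t'-t)+8\qquad(0\le t\le t'). \tag{4.6}$$

Put $J_0=B_0$. For $k\ge1$, by (4.5) there is a symmetric matrix

$$J_k=\begin{pmatrix}a_{k-1}&a_{k-1}\\a_{k-1}&20\end{pmatrix}+O(\varepsilon)\succeq\tfrac32I$$

with $J_ks_k=-e_k/R$. Apply Lemma 4.1 with $\mu=\frac14$ and $L$ large enough. The resulting map $e$ has constants $L$ and $H$ that depend on $\varepsilon$ but not on $R$. It satisfies $\nabla e(x_0)=B_0$, and $\nabla e(x_k)d_k=-e_k=B_kd_k$ for $d_k=Rs_k$.

*Step 4: the line search.* It remains to show that the search returns $\alpha_k=1/R$ for $k<k_*$. By (3.3) and (4.5),

$$(p_k-p_{k+1})/R=\ell_k(a_k+b_k)+O(\varepsilon)\le21,\qquad-e_k^Ts_k/R=\ell_k+O(\varepsilon). \tag{4.7}$$

For even $k$, the step $s_k$ passes (1.2) because $2+b_k>\sigma$. For odd $k$, it passes because $P_k\ge p_{k-1}$,

$$(p_{k-1}-p_{k+1})/R=\theta(\ell_0+\ell_1)+O(\varepsilon),\qquad\text{and}\qquad\theta(\ell_0+\ell_1)>\sigma\ell_1 .$$

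Now let $x'=x_k+\lambda s_k$ with $\lambda=r^{-i}$, $i\ge1$. Since $\|e-\bar e\|\le\varepsilon$, we have $\|e(x')-e_k\|=O(\lambda)$. By (4.5), (4.6) and $\xi_k\ge\Lambda$,

$$u^T(e(x')-e_k)\le\theta\lambda\ell_k+8-\Lambda+u^T\nabla\Psi(x')+O(\varepsilon\lambda).$$

By (4.7), $P_k-p_k\le21MR$. Using (3.3) and the definition of $\Lambda$, we obtain for small $\varepsilon$

$$\frac{p(x')-P_k-\sigma\lambda e_k^Ts_k}R\ge\frac{\sigma-\theta}2\,\lambda\ell_k-u^T\nabla\Psi(x'). \tag{4.8}$$

If $\lambda>\lambda_0$, the right side is positive because $\ell_k>\frac14$. If $\lambda\le\lambda_0$, then (4.5) and the choice of $\delta$ show that the first coordinate of $x'$ is more than $\delta$ away from every $t_j$. In that case $\nabla\Psi(x')=0$, and the right side of (4.8) is again positive.

All longer trial steps are thus rejected, and Algorithm 1 follows our sequence. The bounds on $\|e_0\|$ and $\|e_k\|$ follow from (4.5). □

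**Corollary 4.1** *Fix a tolerance $\epsilon>0$. On the maps of Theorem* 4.2*, the sub-algorithm reaches $\|e_k\|\le\epsilon$ in $O(\log R)$ iterations. From the same initial point, Algorithm* 1 *with $B_0=\nabla e(x_0)$ and the BFGS update needs at least $cR$ iterations to halve the residual.*

*Proof* Combine Theorems 3.2 and 4.2. □

## 5 Conclusion

Under Assumptions A–C and for $\sigma<\sigma_2$, the memory in (1.2) multiplies the threshold for linear worst-case cost by exactly $1+rM$. Strictly between the old and the new threshold, the cost falls from $\Theta(K)$ to $\Theta(\log K)$. Once $L/m\ge3+2\sqrt2$, no fixed memory lowers the order. The CG start removes the linear dependence on the initial residual at every condition number, and on the examples of Theorem 4.2 it saves an exponential factor in iterations over BFGS alone.

We have not determined the orders at $\sigma=\sigma_1$ and $\sigma=(1+rM)\sigma_1$. For the BFGS update, the least condition number that allows order $K$ remains open, as does the case $B_0=I$.

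## References

1. Huang, L: A quasi-Newton algorithm for large-scale nonlinear equations. J. Inequal. Appl. **2017**, 35 (2017)
2. Grippo, L, Lampariello, F, Lucidi, S: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. **23**, 707-716 (1986)
3. Li, D, Fukushima, M: A globally and superlinearly convergent Gauss-Newton-based BFGS method for symmetric nonlinear equations. SIAM J. Numer. Anal. **37**, 152-172 (1999)
4. Zhu, D: Nonmonotone backtracking inexact quasi-Newton algorithms for solving smooth nonlinear equations. Appl. Math. Comput. **161**, 875-895 (2005)
5. Yuan, G, Lu, X: A new backtracking inexact BFGS method for symmetric nonlinear equations. Comput. Math. Appl. **55**, 116-129 (2008)
6. Boyd, S, Vandenberghe, L: Convex Optimization. Cambridge University Press, Cambridge (2004)
7. Polyak, B, Tremba, A: Solving underdetermined nonlinear equations by Newton-like method. arXiv:1703.07810 (2017)
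8. Byrd, RH, Nocedal, J: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. **26**, 727-739 (1989)
9. Heid, P: An adaptive damped Newton method for strongly monotone and Lipschitz continuous operator equations. arXiv:2210.17107 (2022)
10. Cartis, C, Sampaio, PR, Toint, PL: Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization. Optimization **64**, 1349-1361 (2015)
11. Grapiglia, GN, Sachs, EW: On the worst-case evaluation complexity of non-monotone line search algorithms. Comput. Optim. Appl. **68**, 555-577 (2017)
12. Cartis, C, Gould, NIM, Toint, PL: On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J. Optim. **20**, 2833-2852 (2010)
13. Mascarenhas, WF: The BFGS method with exact line searches fails for non-convex objective functions. Math. Program. **99**, 49-61 (2004)
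14. Liu, B, Li, C, Wen, Z: The minimum Q-order of BFGS with exact line search is one. arXiv:2609.00596 (2026)
15. Gilbert, JC, Nocedal, J: Global convergence properties of conjugate gradient methods for optimization. SIAM J. Optim. **2**, 21-42 (1992)
16. Zhou, W, Li, D: On the convergence properties of the unmodified PRP method with a non-descent line search. Optim. Methods Softw. **29**, 484-496 (2014)
17. Strang, WG: Eigenvalues of Jordan products. Am. Math. Mon. **69**, 37-40 (1962)
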